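# The round complexity of Nash equilibria in multi-robot motion planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of broadcasts $N$ self-interested robots need to agree on an open-loop Nash equilibrium of collision-free trajectories. Each robot privately holds at most $M$ trajectories with costs in $[0,1]$. In each round it broadcasts $b$ bits, enough to name a trajectory. When a robot may stay idle without obstructing the others, we prove that: (i) a randomized algorithm reaches an $\varepsilon$-equilibrium in $O(\varepsilon^{-1}\log M+\log N)$ rounds, and longer messages remove the term $\log N$; (ii) in the worst case an exact equilibrium takes exactly $N$ rounds, even for $M$ polynomial in $N$ and $b$; (iii) for suitable $M=(Nb)^{O(N)}$, the worst case is exactly $N$ rounds for every $\varepsilon<1$. When idling is forbidden and a collision-free plan is given, the worst case is exactly $N(\lceil1/\varepsilon\rceil-1)$ rounds, and better response attains it. The lower bounds hold for discs in the plane and for all randomized protocols.

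## I. Introduction

Planning for a team of robots in its joint state space takes time exponential in the size of the team. It also requires one computer to know the dynamics, task and cost of every robot. Distributed planners avoid both problems by letting each robot plan for itself and announce the result. Their delay is then governed by how often the robots must wait for one another.

Zhu, Otte, Chaudhari and Frazzoli [1] model this process as a non-cooperative game. The cost of a robot depends on its own trajectory, and the robots interact only through collisions. In each iteration of their iNash-trajectory algorithm, the robots improve their trajectories one after another. They show that an iteration exchanges at most $2N$ trajectories.

These exchanges take $N$ consecutive turns. It is therefore natural to ask whether taking turns is a feature of one algorithm, or whether the equilibrium itself requires it.

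*Contributions.* We answer this question for synchronous broadcasts of $b$ bits, with at most $M$ private trajectories per robot. The upper bounds assume that a message can name a trajectory. The first three results allow a robot to stay idle without obstructing anyone.

1. The Parallel-Commit algorithm finds an $\varepsilon$-equilibrium in $O(\varepsilon^{-1}\log M+\log N)$ rounds with high probability, sending one trajectory per robot per round. With $\log^2N$ trajectories per message, the bound is independent of $N$ (Theorem III.1).
2. An exact equilibrium can require $N$ rounds, even when $M$ is polynomial in $N$ and $b$ (Theorem IV.1).
3. For richer tasks, $N$ rounds are required for every $\varepsilon<1$ (Theorem IV.2). In these instances taking turns succeeds in any order. Yet saving a single round requires, up to a factor $O(\log N)$, enough bandwidth to publish the entire task descriptions. This is the main technical result.
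4. If idling is forbidden and a collision-free plan is given, better response is exactly round-optimal in the worst case (Theorem IV.3).

For fixed $\varepsilon$, and in the parameter range of Corollary IV.1, the round complexity is thus
$$\Theta\big(\min\{N,\ \log M/\log b\}\big).$$

*Literature review.* Prioritized planning [2] has synchronous and asynchronous distributed versions [3], [4]. Their termination follows by induction on priority, which gives one round per robot. The waiting time can be used to evaluate several priority orders at once [5]. We know of no earlier round lower bound for this game that applies to arbitrary protocols.

The total communication needed to find a pure equilibrium can be exponential in general games [6] and in potential games [7]. Those bounds do not apply here when idling is allowed, since $N$ announced trajectories then suffice. The closest work concerns rounds of simultaneous broadcasts for matchings, auctions and maximal independent sets [8]–[11]. The lower bounds proved there are at most logarithmic in the problem size.

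Several of our tools adapt known ideas. The algorithm uses the sample-and-prune method of [12], [13]. Theorems IV.1 and IV.3 reduce from a variant of pointer chasing [14]. Lemma IV.1 is a version of the density-restoring method of [15], which was applied to pointer chasing in [16]. Our version needs only limited independence. Lemma IV.3 is related to the product-distribution bound for set disjointness [17], and its proof uses the usual tensorization of hypercontractive inequalities [18].

## II. Problem formulation

We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. There are $N\ge2$ robots.

Robot $i$ has a set $P_i$ of at most $M$ timed trajectories that obey its dynamics, avoid the obstacles and fulfil its task, where $M\geq 2$. In [1], these are the paths of its current roadmap that satisfy its temporal logic formula. The robot also has a cost function $c_i:P_i\to[0,1]$. Both $P_i$ and $c_i$ are private.

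Trajectories come from a public catalogue and have names of $\ell$ bits. Whether the trajectories of two given robots collide can be decided from their names.

Except in Section IV-D, a robot may also be *idle*. An idle robot has cost $1$ and collides with nobody. This corresponds to the inactive robots in the algorithm of [1]. It can be realized physically when roadmaps avoid the start positions of other robots, as in [4].

A *plan* assigns to each robot $i$ a member of $P_i$ or idleness, with no collisions.

**Definition II.1 ($\varepsilon$-equilibrium).** A plan is an $\varepsilon$-equilibrium if no robot can lower its cost by more than $\varepsilon$ by switching to a trajectory that avoids those of the other robots. A $0$-equilibrium is called exact.

Vector costs, as in [1], can be replaced by the average of their components. A deviation that improves the vector lowers the average, so exact equilibria of the averaged game are equilibria of the vector game.

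**Definition II.2 (Protocol).** In each round, all robots simultaneously broadcast $b$ bits. A message may depend on the sender's input, all earlier messages and shared random bits. Computation is unrestricted. The output is a function of the messages and the random bits. A protocol *solves* a family of instances if, on each instance, it outputs an $\varepsilon$-equilibrium with probability at least $1/2$.

If each robot only has to learn its own trajectory, the round complexity drops by at most one when $b>\ell$.

### A. Primitives

The first two primitives are used by the algorithm, and the last two by the lower bounds.

*a) Available trajectories.* For a set $\Gamma$ of trajectories of other robots, $\mathtt{Available}_i(\Gamma)$ consists of the members of $P_i$ that collide with no member of $\Gamma$.

*b) Candidates.* For $0<\varepsilon\le1$ put $L=\lceil1/\varepsilon\rceil$. A trajectory of cost $c$ has *level* $\max\{1,\lceil c/\varepsilon\rceil\}\in[L]$. The set $\mathtt{Candidates}_i(\Gamma)$ consists of the available trajectories of least level. For $\varepsilon=0$ it consists of those of least cost.

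*c) Itineraries.* Take discs of radius one and speed at most one in the plane. Robot $i$ has its home at $(4i,0)$ and its goal at $(4i,-4)$. There are $w$ stations, at the points $(4a,8)$ for $a\in[w]$. Time is divided into $H$ slots, and each slot into $2N$ windows of length $4(N+w)+8$.

An *itinerary* says, for each slot, whether the robot stays home or which station it visits. To visit a station, robot $i$ uses window $i$ to move up to the line $y=4$, along it, and up to the station. It returns the same way in window $N+i$.

Only one robot moves in each window, and it keeps distance at least $4$ from all other homes and stations. Hence **two itineraries collide exactly when they visit the same station in the same slot.** An idle robot stays home.

Let $T_0$ be the total length of the slots plus $4$. To give an itinerary cost $c$, let the robot wait after the last slot and reach its goal at time $(1+c)T_0$. All costs in our lower bounds are therefore normalized arrival times.

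*d) Comparing labels.* If $K$ is a power of two, two itineraries can *compare* labels $u,v\in[K]$ in $\log K$ slots. Let $u_j,v_j\in\{0,1\}$ be the bits of $u-1$ and $v-1$. In slot $j$, the first itinerary visits station $1+u_j$ and the second visits station $2-v_j$. They collide in these slots exactly when $u\ne v$.

## III. Parallel-Commit Algorithm

### A. Algorithm statement

The robots maintain a common set $\Gamma$ of committed trajectories. A robot is *active* if it has not committed and still has an available trajectory. Each active robot proposes $B$ random candidates, and all robots resolve the proposals by the same rule. A message has $B\ell+1$ bits, including one bit to signal activity.

**Algorithm 1: Parallel-Commit**

1. Set $\Gamma\leftarrow\emptyset$.
2. While some robot is active:
   - Each active robot $i$ broadcasts $B$ independent uniform samples from $\mathtt{Candidates}_i(\Gamma)$.
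   - For $i=1,\dots,N$ in order, if a sample of robot $i$ collides with no member of $\Gamma$, then robot $i$ commits to the first such sample, which is added to $\Gamma$.
3. Output $\Gamma$, with the remaining robots idle.

### B. Discussion

The scan over $i$ needs no communication. Every robot can perform it with at most $N^2B$ collision checks per round.

The set $P_i$ need not be listed. Suppose it is given by an acyclic timed roadmap and a deterministic task automaton, and the cost is arrival time. After deleting blocked edges, the robot can sample a candidate in polynomial time by counting paths in their product. In this case $\log M$ is at most the largest number of edges on a path times $\log(\Delta+1)$, where $\Delta$ is the largest out-degree.

### C. Analysis

The analysis rests on one observation. If all the samples of a robot are rejected, then most of its candidates have probably been blocked for good.

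**Theorem III.1 (Round complexity).** Algorithm 1 outputs an $\varepsilon$-equilibrium after at most $N$ rounds, and it leaves a robot idle only if all its trajectories are blocked. If $\varepsilon>0$ and $0<\delta<1$, then with probability at least $1-\delta$ the number of rounds is also at most
$$\left\lceil\frac1\varepsilon\right\rceil\left(1+\frac{\ln M}{\ln(e\sqrt B)}\right)+\frac{\ln(N/\delta)}{\sqrt B}.\tag{1}$$

*Proof.* Committed trajectories do not collide and are never withdrawn. Any deviation open to a committed robot at the end was therefore available at the start of the round in which it committed. Its chosen trajectory was a candidate then, so the deviation gains at most $\varepsilon$. An uncommitted robot has no available trajectory at the end. The active robot of least index commits in every round, so there are at most $N$ rounds.

Put $\kappa=\sqrt B$ and $\beta=e\sqrt B$, and fix a robot $i$. If it is active, with candidate set $Q$ of level $\lambda$, define
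$$\Psi=|Q|\,(\beta M)^{L-\lambda}.$$
Otherwise put $\Psi=0$. Initially $\Psi\le(\beta M)^L/\beta$, and $\Psi\ge1$ while the robot is active.

Consider a round in which robot $i$ is active. Condition on the earlier rounds and on the current samples of robots $1,\dots,i-1$. Let $\varphi$ be the fraction of $Q$ that avoids their new commitments. Robot $i$ fails to commit with probability $(1-\varphi)^B$.

If it stays active at the same level, the new potential satisfies $\Psi'\le\varphi\Psi$. If its level rises, then $\Psi'\le M(\beta M)^{L-\lambda-1}\le\Psi/\beta$. Since $\varphi^\kappa e^{-B\varphi}\le(\kappa/(eB))^\kappa=\beta^{-\kappa}$, we obtain
$$\mathbb E[(\Psi')^\kappa]\le\Psi^\kappa\max\{\varphi,1/\beta\}^\kappa(1-\varphi)^B\le(\Psi/\beta)^\kappa.$$

By Markov's inequality, robot $i$ is active after $R$ rounds with probability at most $\big((\beta M)^L\beta^{-R-1}\big)^\kappa$. Let $R$ be the integer part of (1). As $\ln\beta\ge1$, this probability is at most $\delta/N$. A union bound over the robots finishes the proof. ∎

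The result extends to infinite sets of trajectories if deviations must keep a safety margin, like the strongly feasible paths of [1].

**Corollary III.1 (Continuous trajectories).** Let the robots be balls of radius $\rho$ in $\mathbb R^d$, with $d$ fixed and with public start positions. Let each $P_i$ be any set of trajectories that have speed at most one and are stationary after time $T$. For $0<\varepsilon\le1$ and $\eta>0$, the robots can select a plan in which no robot gains more than $2\varepsilon$ by a deviation that keeps center distance at least $2\rho+\eta$ from the other non-idle robots. The messages have $O(1+T/\eta)$ bits, and with probability at least $1-\delta$ the number of rounds is
$$O\big(\varepsilon^{-1}(1+T/\eta)+\log(N/\delta)\big).$$

*Proof.* We use the classical covering of Lipschitz curves [20]. Put $\tau=\eta/(2\sqrt d+2)$. Classify a trajectory by the half-open grid cubes of side $\tau$ that contain it at times $0,\tau,\dots,\lceil T/\tau\rceil\tau$. Each robot has at most $3^{d\lceil T/\tau\rceil}$ classes. Two trajectories in one class are always within $(\sqrt d+1)\tau=\eta/2$ of each other.

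In each class that meets $P_i$, robot $i$ chooses a representative in $P_i$ whose cost is within $\varepsilon$ of the infimum there. Declare that two classes collide if any of their members do. Run Algorithm 1 on the classes, with $B=1$ and the costs of the representatives. Each committed robot follows its representative.

A deviation with margin $\eta$ lies in a class that collides with no other robot's committed class. It therefore gains at most $2\varepsilon$. ∎

## IV. Lower bounds

Each proof chooses the inputs at random. By averaging over the shared random bits, it suffices to bound the success probability of deterministic protocols. Throughout, $C$ denotes a sufficiently large absolute constant.

### A. Three lemmas

A message need not describe trajectories. The first lemma shows that we can nevertheless attach a short list of trajectories to each robot, so that all its other trajectories remain hard to guess.

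**Lemma IV.1 (Disclosure).** Let the robots hold independent inputs $X_i$, each with finitely many values. Let $F_i=F_i(X_i)$ be subsets of a finite set such that
$$\Pr[D\subseteq F_i]\le q^{|D|}\qquad\text{whenever }|D|\le k,$$
where $k\ge1$. Fix $\alpha>1$ and a deterministic protocol with $R$ rounds.

There are successively finer histories $\mathcal H_0,\dots,\mathcal H_R$, with $\mathcal H_0$ trivial, and sets $\emptyset=D_i^0\subseteq\dots\subseteq D_i^R\subseteq F_i$ of size at most $k$, with the following properties.

(a) $\mathcal H_r$ determines the first $r$ rounds of messages and all sets $D_i^r$. Given $\mathcal H_r$, the inputs are independent, and for $r<R$ the set $D_i^{r+1}$ is a function of $X_i$.

(b) If $|D_i^r|<k$, then $\Pr[x\in F_i\mid\mathcal H_r]\le4\alpha^2q$ for every $x\notin D_i^r$.

(c) $\Pr[|D_i^R|=k]\le2^{Rb/2}\alpha^{-k}$.

*Proof.* For each robot maintain a set $\Omega_i$ of possible inputs, initially all of them, and a set $D_i$, initially empty. In each round, first restrict $\Omega_i$ to the inputs that would produce the message sent by robot $i$.

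Then repeat the following step while $|D_i|<k$ and some $x\notin D_i$ satisfies $\Pr[x\in F_i\mid X_i\in\Omega_i]>4\alpha^2q$. Take the first such $x$ in a fixed order and ask whether $x\in F_i$. Restrict $\Omega_i$ according to the answer, and add $x$ to $D_i$ if the answer is yes.

No element is asked about twice, so this terminates. The questions serve only the analysis, and the protocol ignores them.

Let $\mathcal H_r$ record all messages and answers through round $r$, and let $D_i^r$ be the set $D_i$ at that time. The inputs consistent with $\mathcal H_r$ form the product $\prod_i\Omega_i$. The next message and answers of robot $i$ depend only on $\mathcal H_r$ and $X_i$. This proves (a). Property (b) follows from the stopping rule, or from the hypothesis if $r=0$.

For (c), consider
$$Y=\alpha^{|D_i|}\sqrt{\frac{q^{|D_i|}}{\Pr[X_i\in\Omega_i]}}.$$
Initially $Y=1$. Every input in $\Omega_i$ has $D_i\subseteq F_i$, so the hypothesis gives $Y\ge\alpha^{|D_i|}$.

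A message whose values have conditional probabilities $\pi_m$ multiplies $Y$, in expectation, by $\sum_m\sqrt{\pi_m}\le2^{b/2}$. A question answered yes with probability $\pi>4\alpha^2q$ multiplies it, in expectation, by
$$\alpha\sqrt{q\pi}+\sqrt{1-\pi}\le\frac\pi2+1-\frac\pi2=1.$$
Thus $\mathbb E\,\alpha^{|D_i^R|}\le2^{Rb/2}$, and Markov's inequality gives (c). ∎

We say that robot $i$ *discloses* $x$ in round $r$ if $x\in D_i^r\setminus D_i^{r-1}$. It is *exhausted* once $|D_i^r|=k$.

The second lemma concerns pointer chasing in which the protocol chooses who supplies each pointer. Give each robot $i$ independent uniform functions $f_{i,t}:[K]\to[K]$ for $t\in[n]$. A *chain* consists of robots $i_1,\dots,i_n$ with $i_t\ne i_{t+1}$, together with the labels
$$v_0=1,\qquad v_t=f_{i_t,t}(v_{t-1})\quad(t\in[n]).$$

**Lemma IV.2 (Chains).** For all $n,b\ge1$ there is a power of two $K\le(Nnb)^{O(1)}$ such that every protocol with fewer than $n$ rounds outputs a chain with probability less than $1/3$.

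*Proof.* Put
$$k=nb+N+3,\qquad\gamma=\frac1{10nN^2k},\qquad z=1+\frac{2Nk}\gamma,$$
and let $K$ be the least power of two that is at least $320Nn^2z^2$.

Apply Lemma IV.1 with $\alpha=2$ and $q=1/K$ to the sets $F_i=\{(t,u,f_{i,t}(u)):t\in[n],\,u\in[K]\}$. The last two entries of a triple are its labels. Some robot is exhausted with probability at most $N2^{-N-3}\le1/16$.

Fix a round $r$ and a history $\mathcal H_{r-1}$ in which nobody is exhausted. Let $p_i(v)$ be the conditional probability that $v$ occurs as a label in $D_i^r$. Then $\sum_vp_i(v)\le2k$.

Call $v$ *heavy* in round $r$ if $v=1$ or $p_i(v)\ge\gamma$ for some $i$, and *light* otherwise. There are at most $z$ heavy labels, and they include all labels disclosed in earlier rounds. Consider two events.

- (E1) Some robot discloses in round $r$ a triple whose labels are both heavy. By (b), this has probability at most $16Nnz^2/K\le1/(20n)$.
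- (E2) Some light label occurs in both $D_i^r$ and $D_j^r$, with $i\ne j$. By (a), this has probability at most $\sum_{i<j}\sum_{v\text{ light}}p_i(v)p_j(v)\le N^2k\gamma=1/(10n)$.

The output is determined by the final history. By (b), the probability that nobody is exhausted and the output is a chain using an undisclosed triple is at most $16n/K\le1/20$. Summed over the rounds, all these exceptional events have probability at most $1/16+1/20+1/10+1/20<1/3$.

Suppose none occurs and the output is a chain. Let $r_t$ be the round in which robot $i_t$ discloses $(t,v_{t-1},v_t)$. The label $v_0$ is heavy in round $r_1$.

Assume that $t<n$ and that $v_{t-1}$ is heavy in round $r_t$. Since (E1) fails, $v_t$ is light in that round. Since (E2) fails, $v_t$ does not occur in $D_{i_{t+1}}^{r_t}$. Hence $r_{t+1}>r_t$, and so $v_t$ is heavy in round $r_{t+1}$. By induction $r_n\ge n$, a contradiction. ∎

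The third lemma says that two independent, well-spread itineraries almost always collide. For $x,y\in[w]^H$, write $x\parallel y$ if they differ in every coordinate.

**Lemma IV.3 (Independent proposals).** Let $w\ge2$ and $k\ge1$. Let $\mu,\nu:[w]^H\to[0,\,e^{H/28}w^{-H}]$ each have sum at most $k$. Then
$$\sum_{x\parallel y}\mu(x)\nu(y)\le k^2e^{-H/(14w)}.$$

*Proof.* Put $p=w/(w-1)$. Expectations and norms refer to the uniform measure. We first show that, for nonnegative $f,g$ and independent $x,y$,
$$\mathbb E\big[f(x)g(y)\mathbf 1_{x\parallel y}\big]\le e^{-H/(7w)}\|f\|_p\|g\|_p.\tag{2}$$

Let $H=1$. By homogeneity we may assume $\mathbb Ef=\mathbb Eg=1$. The function $\psi(t)=t\ln t-t+1$ is nonnegative, decreases on $[0,1]$, and has $\psi(1/2)>1/7$. Considering whether $\min\{s,t\}\ge1/2$, we get
$$st+\psi(s)+\psi(t)\ge1/7\qquad(s,t\ge0).$$

Jensen's inequality for the measure with density $f$ gives $\mathbb Ef^p\ge\exp((p-1)\mathbb E[f\ln f])$. Equivalently, $\|f\|_p\ge\exp(\mathbb E\psi(f)/w)$. The same holds for $g$. The left side of (2) therefore equals
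$$1-\frac{\mathbb E[f(x)g(x)]}w\le\exp\left(\frac{\mathbb E\psi(f)+\mathbb E\psi(g)-1/7}{w}\right)\le e^{-1/(7w)}\|f\|_p\|g\|_p.$$

For $H>1$, let $f_a$ and $g_a$ be the restrictions to first coordinate $a$. By induction, the left side of (2) is at most
$$e^{-(H-1)/(7w)}\,w^{-2}\sum_{a\ne a'}\|f_a\|_p\|g_{a'}\|_p.$$
Applying the case $H=1$ to $a\mapsto\|f_a\|_p$ and $a\mapsto\|g_a\|_p$ proves (2).

Finally take $f=w^H\mu$ and $g=w^H\nu$. We have
$$\|f\|_p\le(\max f)^{1/w}(\mathbb Ef)^{1/p}\le e^{H/(28w)}k,$$
and likewise for $g$. Substituting into (2) gives the lemma. ∎

### B. Exact equilibria

**Theorem IV.1 (Exact equilibria need $N$ rounds).** Let $b\ge1$ and $0\le\varepsilon<1/N$. There is a family of planar instances with $M\le(Nb)^C$ and $\ell\le C\log(Nb)$ that no protocol solves in fewer than $N$ rounds.

*Proof.* Use the functions of Lemma IV.2 with $n=N$. Robot $i$ has a trajectory $(t,u,f_{i,t}(u))$ for each $t\in[N]$ and $u\in[K]$, except that $u=1$ when $t=1$. Call the three entries its *rank*, *tail* and *head*. Its cost is $(t-1)/N$.

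For each rank there is a slot in which exactly the trajectories of that rank visit station 1. For each $t\in[N]$ there is also a block of slots that compares the head of rank $t$ with the tail of rank $t+1$. Only rank $N$ uses the last block. Two trajectories thus collide exactly when they have equal ranks, or consecutive ranks with mismatched labels.

We claim that every $\varepsilon$-equilibrium uses all $N$ ranks. Otherwise let $t$ be the least unused rank. Only $t-1$ robots have lower ranks, so some robot is idle or has rank above $t$. Let $i$ be the robot of rank $t+1$ if there is one, and any such robot otherwise.

Let $u$ be the head of the trajectory of rank $t-1$, or $u=1$ if $t=1$. No robot other than $i$ has rank $t$ or $t+1$. Hence robot $i$ can switch to $(t,u,f_{i,t}(u))$. It gains at least $1/N>\varepsilon$, a contradiction.

An $\varepsilon$-equilibrium is therefore a chain, and Lemma IV.2 applies. ∎

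### C. Approximate equilibria

The preceding proof needs small cost differences. Without them, a robot could guess its tail and block the rank below, with no reason to move. Indeed, for fixed $\varepsilon$ and $b$ at least a small power of $N$, Theorem III.1 solves those instances in a constant number of rounds.

We therefore use a different mechanism. No robot can ever be blocked, but any two trajectories disclosed in the same round by different robots collide.

**Theorem IV.2 (Approximate equilibria can need $N$ rounds).** For every $b\ge1$ there is a family of planar instances with
$$M\le(Nb)^{CN},\qquad\ell\le CN\log N\log(Nb),$$
and the following properties.

(i) All trajectories have cost zero. Whatever the other robots choose, each robot has a trajectory that avoids them all.

(ii) Each $P_i$ is specified by a private string of $O(N(b+\ell)\log N)$ bits, from which membership in $P_i$ is decidable in polynomial time.

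(iii) For every $\varepsilon<1$, no protocol solves the family in fewer than $N$ rounds.

*Proof.* *Step 1: the instances.* Let $w$ be the power of two with $128N\le w<256N$. Put
$$k_0=2b+512N\log w,\qquad h=\lceil14\ln(10N^3k_0^2)\rceil,\qquad H=wh,$$
$$k=2\lceil128Nb/H\rceil+512N\log w,\qquad q=2^{H/32}w^{-H}.$$
Then $H$ is a multiple of $256$, the integer $k$ is even, $k\le k_0$, and $2k\le2^h\le2^{H/128}$.

The catalogue consists of the itineraries $x\in[w]^H$, which visit a station in every slot. Their names have $\ell=H\log w$ bits. Two of them avoid each other exactly when $x\parallel y$.

Identify $[w]^H$ with the field of $2^\ell$ elements. Each robot receives an independent uniform polynomial of degree less than $k$ over this field. Let $P_i$ consist of the points where the first $\ell-H/32$ bits of its value are zero, and give all these itineraries cost zero. The events $x\in P_i$ have probability $q$ and are $k$-wise independent.

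The polynomial takes $k\ell=O(N(b+\ell)\log N)$ bits, which proves (ii). The task of robot $i$ is to visit the stations in one of finitely many sequences, so it can be written in finite temporal logic.

*Step 2: no robot can be blocked.* A *box* is a product of $H$ subsets of $[w]$, each of size $w-N$. There are at most $w^{NH}$ boxes. For any $N-1$ itineraries, those avoiding all of them include a box. The expected number of members of $P_i$ in a box is
$$2^{H/32}(1-N/w)^H\ge2^{H/64}.$$

We use the following inequality of Bellare and Rompel [19, Lemma 2.3]. If $k\ge4$ is even and $Z$ is a sum of $k$-wise independent variables in $[0,1]$ with $\mathbb EZ=m$, then for $A>0$,
$$\Pr[|Z-m|\ge A]\le8\left(\frac{km+k^2}{A^2}\right)^{k/2}.$$

Let $Z$ count the members of $P_i$ in a box or in the whole cube, and take $A=m$. Since $m\ge2^{H/64}\ge k$, the bound is at most
$$8(2k/m)^{k/2}\le8\cdot2^{-Hk/256}\le8w^{-2NH}.$$

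Except with probability $16Nw^{-NH}\le1/20$, every $P_i$ therefore meets every box and has fewer than $2^{H/32+1}$ members. Our family consists of the inputs with these properties. It satisfies (i). Since $H=O(N\log(Nb))$, it also satisfies the bounds on $M$ and $\ell$.

*Step 3: at most one robot settles per round.* On this family an idle robot can always gain $1$, so an $\varepsilon$-equilibrium has no idle robot. Suppose a protocol solves the family in $R\le N-1$ rounds, and extend it arbitrarily to the other inputs. After fixing its random bits, we get a deterministic protocol that, with probability at least $19/40$, outputs itineraries $x_i\in P_i$ with $x_i\parallel x_j$ for all $i\ne j$.

Apply Lemma IV.1 with $F_i=P_i$ and $\alpha=2^{H/256}$. Since $H\ge256$,
$$4\alpha^2q=4\cdot2^{5H/128}w^{-H}\le e^{H/28}w^{-H}.\tag{3}$$
Also $\alpha^k\ge2^{Nb+H}$. By (c), some robot is exhausted with probability at most $N2^{-H}\le1/20$.

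Fix a round $r$ and a history $\mathcal H_{r-1}$ in which nobody is exhausted. Let $\mu_i(x)$ be the conditional probability that robot $i$ discloses $x$ in round $r$. By (b) and (3), the functions $\mu_i$ satisfy the hypotheses of Lemma IV.3. By (a), the probability that two given robots $i\ne j$ disclose noncolliding itineraries in this round is at most
$$\sum_{x\parallel y}\mu_i(x)\mu_j(y)\le k^2e^{-h/14}\le\frac1{10N^3}.$$
Over all rounds and pairs, these probabilities sum to at most $1/10$.

By (b) and (3), the probability that nobody is exhausted and some output $x_i$ lies in $P_i\setminus D_i^R$ is at most $Ne^{H/28}w^{-H}\le1/20$.

Outside these events, a valid output consists of $N$ disclosed itineraries. There are fewer than $N$ rounds, so two of them were disclosed in the same round. Those two collide, so the output is not valid. The success probability is thus at most $1/5<19/40$, a contradiction. ∎

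By (i), prioritized planning solves these instances in any order, so the obstacle remains even for cooperative robots. By (ii), when $b\ge\ell$, messages of $O(b\log N)$ bits would let the robots publish their whole inputs in $N-1$ rounds. Up to this logarithmic factor, saving one round takes as much bandwidth as centralizing the problem.

### D. Improving a given plan

We now forbid idling, as in the definition of equilibrium in [1], and assume that some plan is public at the start. This is the situation of the iNash-trajectory algorithm once every robot holds a collision-free trajectory.

**Theorem IV.3 (Optimality of better response).** Let $0<\varepsilon<1$ and $n=N(\lceil1/\varepsilon\rceil-1)$. If $b>\ell$, better response finds an $\varepsilon$-equilibrium in $n$ rounds. For every $b$, there is a family of planar instances that no protocol solves in fewer than $n$ rounds. Its roadmaps have $(nb)^{O(1)}$ vertices, and $\ell=O(n\log(nb))$.

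*Proof.* Put $J=\lceil1/\varepsilon\rceil-1$. In each round, every robot that can gain more than $\varepsilon$ announces such a trajectory, and the one of least index switches. Costs lie in $[0,1]$, so a robot can make at most $J$ such gains. After $NJ=n$ rounds none remains.

For the lower bound, use the functions of Lemma IV.2. Robot $i$ has the *indices* $s=i+(m-1)N$ for $m=0,\dots,J$. A trajectory of index $s$ has cost $1-m/J$ and carries a word $v_1,\dots,v_s$ over $[K]$, which is empty if $s\le0$. With $v_0=1$, the word must satisfy
$$v_t=f_{i,t}(v_{t-1})\qquad\text{whenever }1\le t\le s\text{ and }t\equiv i\pmod N.$$

We arrange that trajectories of different robots collide exactly when their indices differ by more than $N$, or their words disagree at a common position. For each pair of indices that differ by more than $N$, use one slot in which exactly the trajectories with those indices visit station 1. Then, for $t=1,\dots,n$ in order, let every pair of robots compare their labels $v_t$. A robot whose word is too short stays home during that comparison.

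A roadmap vertex needs to record only the slot, the index and the current label, so the roadmaps have polynomial size. The public initial plan uses the indices $1-N,\dots,0$.

In any plan, the indices have distinct residues modulo $N$ and differ by at most $N$. They are therefore consecutive, say $s-N+1,\dots,s$. For each $t\in\{1,\dots,s\}$, the robot congruent to $t$ has index at least $t$. Since the words agree, the longest word satisfies all its pointer equations.

If $s<n$, the robot of index $s-N+1$ can switch to index $s+1$ by copying the longest word and appending its own next pointer. It gains $1/J>\varepsilon$. Every $\varepsilon$-equilibrium therefore has $s=n$ and contains a chain. Lemma IV.2 finishes the proof. ∎

### E. Comparison

We return to the model with idling. Let $R^*$ be the least number of rounds that suffices for every catalogue and all instances with parameters $N,M,\ell,\varepsilon,b$.

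**Corollary IV.1 (Rounds and bandwidth).** There is an absolute constant $C'$ with the following property. If
$$0<\varepsilon\le\tfrac12,\qquad\ell\ge\log^2M,\qquad b\ge(\ell+\log N)^4,\qquad M\ge(b/\varepsilon)^{C'},$$
then
$$\Omega\left(\min\left\{N,\ \frac1\varepsilon+\frac{\log M}{\log b}\right\}\right)\le R^*\le O\left(\min\left\{N,\ \frac1\varepsilon\cdot\frac{\log M}{\log b}\right\}\right).$$
The bounds match whenever $1/\varepsilon$ or $\log M/\log b$ is bounded.

*Proof.* For the upper bound, use Theorem III.1 with $\delta=1/2$ and $B=\lfloor(b-1)/\ell\rfloor$. Here $B\ge\sqrt b\ge\log^2N$.

A lower bound for $n\le N$ robots also holds for $N$ robots, by giving the others no trajectories. Apply Theorem IV.2 to
$$n=\min\left\{N,\left\lfloor\frac{\log M}{2C\log b}\right\rfloor\right\}$$
robots. For large $C'$ we have $2\le n\le\log M\le b$. Thus $(nb)^{Cn}\le M$, and the names have at most $\log n\log M\le\ell$ bits. This gives $R^*\ge n$.

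Next put $n=\min\{N,\lceil1/\varepsilon\rceil-1\}$. If $n\ge2$, the instances of Theorem IV.1 for $n$ robots fit the parameters when $C'$ is large, so again $R^*\ge n$. If $n=1$, this follows from the first bound. Taking the larger of the two bounds proves the claim. ∎

Table I collects the results.

**Table I. Worst-case number of rounds when a message can name a trajectory**

| Setting | Upper bound | Lower bound |
|---|---|---|
| Idling, $\varepsilon=0$, $M=(Nb)^C$ | $N$ | $N$ |
| Idling, any $\varepsilon<1$, $M=(Nb)^{CN}$ | $N$ | $N$ |
| Idling, fixed $\varepsilon$, range of Corollary IV.1 | $O(\min\{N,\log M/\log b\})$ | $\Omega(\min\{N,\log M/\log b\})$ |
| Idling, $M=b^{O(1)}$, range of Corollary IV.1 | $O(\min\{N,1/\varepsilon\})$ | $\Omega(\min\{N,1/\varepsilon\})$ |
| No idling, plan given, $0<\varepsilon<1$ | $N(\lceil1/\varepsilon\rceil-1)$ | $N(\lceil1/\varepsilon\rceil-1)$ |

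## V. Conclusions

When robots may stay idle and an approximate equilibrium is acceptable, they need not take turns. The number of rounds is then controlled by the accuracy and the logarithm of the number of trajectories. For exact equilibria, for sufficiently rich tasks, and for improving a plan without idling, no protocol saves even one round over taking turns in the worst case.

Two questions remain open. The first is the gap between the sum and the product in Corollary IV.1 when both quantities are large. The second is whether, for fixed $\varepsilon$, polylogarithmically many rounds suffice when roadmaps and task automata have polynomial size and costs are additive. Our results concern the time to reach an equilibrium and give no bound on its social cost.
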